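# A Short Convergence Proof for Computing Equilibrium Prices in a Capital Asset Pricing Model with Heterogeneous Beliefs and Margin Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong, Hu and Hu proved that a projected tâtonnement with diminishing step sizes converges to the equilibrium of a mean-variance market with heterogeneous beliefs and margin requirements. Their theorem assumes positive asset supplies, positive definite covariance matrices, an equilibrium in the interior of a compact convex set of nonnegative prices, and an eigenvalue condition involving the interest rate. We give a short, self-contained proof, based on subtracting each investor's first-order conditions at two prices. It uses no duality, no sensitivity theorem for quadratic programs, and no partition of the price set. Under the same hypotheses on the market, the argument also shows that sufficiently small constant step sizes give geometric convergence. The price set may be unbounded, and the equilibrium may lie on its boundary.

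**Key words:** Finance; Equilibrium price; Margin requirement; Tâtonnement; Cocoercivity.

## 1 Introduction

In the mean-variance capital asset pricing model (CAPM) without frictions, demand is affine in prices. The equilibrium therefore solves a linear system, even when investors disagree (Lintner (1969)). Restrictions on short sales, studied for example by Jarrow (1980) and Anufriev and Tuinstra (2013), destroy this linearity. Under a margin requirement, long and short positions carry different unit costs, so the formula for an investor's demand depends on which assets are bought, shorted, or left alone.

Tong et al. (2017a) compute the equilibrium of such a market by repeatedly moving prices in the direction of excess demand; see Tong et al. (2017b) for related work on short-sale constraints. Theorem 1 of Tong et al. (2017a) states that the iteration converges under four regularity assumptions and an eigenvalue condition. Their proof, the only earlier one known to us, prepares for the final estimate in three stages. First, demand is shown to be Lipschitz continuous, by passing to a dual program and applying a sensitivity theorem of Cottle et al. (1992) and Yen (1995). Second, for a market with $J$ risky assets, the price set is divided into at most $4^J$ regions per investor, on each of which demand is affine. Third, a case analysis follows line segments across these regions to obtain a strong monotonicity inequality at the equilibrium.

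In this paper, we replace all three stages by a single identity, equation (11) below. The idea is to measure progress by the squared distance $V$ between the current *portfolios* and the equilibrium portfolios. An inner product with the identity shows that excess demand points toward the equilibrium price by at least a multiple of $V$. The individual rows of the identity show that the squared price error is at most a multiple of $V$. Since the squared norm of excess demand is also at most a multiple of $V$, each small step contracts the price error. This proves the theorem in full, with the same eigenvalue condition and weaker requirements on the price set and the step sizes.

The techniques have well-known precedents. Subtracting two optimality conditions is the usual way to prove that proximal maps are firmly nonexpansive (Moreau (1965), Rockafellar (1976)). Our first estimate is a form of cocoercivity, whose role in iterative methods is studied by Magnanti and Perakis (1993) and Zhu and Marcotte (1996). Our second is an error bound. Such bounds are a standard route to linear rates (Luo and Tseng (1993)), and Nan et al. (2024) use one for tâtonnement in linear Fisher markets. From Tong et al. (2017a) we retain the eigenvalue computation that opens the proof of Lemma 1 and the expansion of the squared price error, both of which are written out below. Our contribution is to obtain the two estimates directly from the first-order conditions of the margin model.

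Sections 2 and 3 recall the model and the algorithm. Section 4 contains the whole proof. Section 5 evaluates the step size bound in a small example, and Section 6 concludes.

## 2 The CAPM with Heterogeneous Margin Requirements

We use the model of Tong et al. (2017a), which they attribute to Ma et al. (2015). There are $K$ investors, $J$ risky assets, and a riskless asset with price 1 and interest rate $r\ge 0$. The risky assets have current prices $P=(p_1,\dots,p_J)^\top$ and random terminal prices $X=(X_1,\dots,X_J)^\top$. Investor $k$ assigns mean $\mu^k$ and covariance matrix $\Sigma^k$ to $X$, has risk aversion $\alpha^k>0$, and faces a margin rate $m_j^k\ge 0$ when shorting asset $j$. The sign conventions on $r$ and $m_j^k$ are implicit in the original paper, where they underlie the convexity of the portfolio problem.

Investor $k$ starts with $n_0^k$ units of the riskless asset and a risky portfolio $N^k=(n_1^k,\dots,n_J^k)^\top\ge0$, together worth $W_0^k=n_0^k+P^\top N^k$. Write $t^\pm=\max\{\pm t,0\}$. A risky position $x\in\mathbb R^J$ leaves the riskless position

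$$x_0=W_0^k-\sum_{j=1}^J p_j\,(x_j^++m_j^kx_j^-) \tag{1}$$

and yields the terminal wealth

$$W_1^k=W_0^k+rx_0+(X-P)^\top x. \tag{2}$$

The investor chooses $x$ to maximize $\mathbb E^k[W_1^k]-\frac{\alpha^k}{2}\mathrm{Var}^k(W_1^k)$.

**Definition 1.** A price vector $P^*$ is an *equilibrium* if the investors have optimal risky positions at $P^*$ whose sum is $\sum_{k=1}^K N^k$.

**Assumptions**

**A1.** Every risky asset has positive supply: $\sum_k n_j^k>0$ for $j=1,\dots,J$.

**A2.** Every $\Sigma^k$ is positive definite.

**A3′.** The set $\Theta\subseteq\mathbb R_+^J$ of admissible prices is closed and convex.

**A4′.** There is an equilibrium $P^*\in\Theta$.

Assumptions A1 and A2 are those of Tong et al. (2017a). Their A3 and A4 are stronger than A3′ and A4′, since they require $\Theta$ to be compact and $P^*$ to be interior. They also assume that the equilibrium is unique, which we do not need.

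## 3 The Algorithm

For $P\in\mathbb R^J_+$, let $\Phi^k(P)$ denote the optimal risky position of investor $k$. We check in Section 4 that it is well defined. The excess demand is

$$Z(P)=\sum_{k=1}^K\Phi^k(P)-\sum_{k=1}^K N^k .$$

Let $\|\cdot\|$ denote the Euclidean norm and its induced matrix norm, and let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$. We use the standard fact that projection onto a nonempty closed convex set is nonexpansive: $\|\Pi_\Theta(y)-\Pi_\Theta(z)\|\le\|y-z\|$ for all $y,z$.

**Algorithm 1** (Tong et al. (2017a)). Choose $P_0\in\Theta$ and step sizes $a_n>0$. For $n=0,1,\dots$, solve the $K$ portfolio problems at $P_n$ and set

$$P_{n+1}=\Pi_\Theta\big(P_n+a_nZ(P_n)\big). \tag{3}$$

The original convergence theorem requires

$$a_n\to0,\qquad \sum_n a_n=\infty,\qquad \sum_n a_n^2<\infty. \tag{4}$$

## 4 Convergence Analysis

By (1) and (2), investor $k$ solves

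$$\min_{x\in\mathbb R^J}\ \frac{\alpha^k}{2}x^\top\Sigma^kx-(\mu^k)^\top x+\sum_{j=1}^Jp_j\max\{(1-rm_j^k)x_j,\ (1+r)x_j\}. \tag{5}$$

Under A2 and for $P\in\mathbb R_+^J$, the objective is strictly convex and coercive, so it has a unique minimizer $x=\Phi^k(P)$.

Let $\mathcal D^k$ be the box of matrices $D=\mathrm{diag}(d_1,\dots,d_J)$ with $1-rm_j^k\le d_j\le 1+r$ for all $j$. At the minimizer, zero lies between the left and right partial derivatives in each coordinate. Hence some $D\in\mathcal D^k$ satisfies

$$\alpha^k\Sigma^kx=\mu^k-DP,\qquad d_j=\begin{cases}1+r&\text{if }x_j>0,\\ 1-rm_j^k&\text{if }x_j<0.\end{cases} \tag{6}$$

We next recall the eigenvalue condition of Tong et al. (2017a). Let $\lambda^k_{\min}$ be the least eigenvalue of $(\Sigma^k)^{-1}$. Let $\tilde\lambda^k_{\min}$ be the least eigenvalue occurring among the matrices $\frac12\big[C(\Sigma_I^k)^{-1}+(\Sigma_I^k)^{-1}C\big]$. Here $I$ ranges over the nonempty subsets of $\{1,\dots,J\}$, $\Sigma_I^k$ is the corresponding principal submatrix, and $C$ ranges over the diagonal matrices with $C_{jj}\in\{-m_j^k,1\}$ for $j\in I$. The condition is

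$$\kappa:=\min_{k}\big(\lambda^k_{\min}+r\tilde\lambda^k_{\min}\big)>0. \tag{7}$$

The first lemma puts this condition in the form we need. Let $s_k$ be the least eigenvalue of $\Sigma^k$, and set $c=\kappa(1+r)^{-2}\min_k\alpha^ks_k^2$, which is positive under A2 and (7).

**Lemma 1.** *If A2 and (7) hold, then every $D\in\mathcal D^k$ has positive diagonal entries, and $\alpha^ku^\top D^{-1}\Sigma^ku\ge c\|u\|^2$ for all $u\in\mathbb R^J$.*

*Proof.* The vertices of $\mathcal D^k$ are the matrices $D=\mathbb I+rC$, where $\mathbb I$ is the identity and $C$ is as above with $I=\{1,\dots,J\}$. At such a vertex, for all $y\in\mathbb R^J$,

$$y^\top(\Sigma^k)^{-1}Dy\ \ge\ (\lambda^k_{\min}+r\tilde\lambda^k_{\min})\|y\|^2\ \ge\ \kappa\|y\|^2. \tag{8}$$

The left side is linear in $D$, so (8) holds throughout $\mathcal D^k$. Taking $y$ to be the $j$th unit vector gives $d_j>0$. Now take $y=D^{-1}\Sigma^ku$. The left side of (8) becomes $u^\top D^{-1}\Sigma^ku$, and $\|y\|\ge s_k\|u\|/(1+r)$. $\square$

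The second lemma compares both excess demand and the price error with

$$V(P)=\sum_{k=1}^K\|\Phi^k(P)-\Phi^k(P^*)\|^2 .$$

Note that market clearing at $P^*$ gives $Z(P)=\sum_k\big(\Phi^k(P)-\Phi^k(P^*)\big)$.

**Lemma 2.** *If A1, A2, A3′, A4′ and (7) hold, then there is a constant $L>0$ such that, for all $P\in\mathbb R_+^J$,*

$$Z(P)^\top(P^*-P)\ge c\,V(P), \tag{9}$$

$$\|P-P^*\|^2\le L\,V(P). \tag{10}$$

*Proof.* Fix an investor $k$. Write $x=\Phi^k(P)$, $x^*=\Phi^k(P^*)$ and $u=x-x^*$, and let $D,D^*$ be corresponding matrices in (6). Subtracting the two instances of (6) gives

$$D(P^*-P)=\alpha^k\Sigma^ku+(D-D^*)P^*. \tag{11}$$

We have $(d_j-d_j^*)u_j\ge0$ for every $j$. Indeed, if $x_j>x_j^*$, then $x_j>0$ or $x_j^*<0$, and either forces $d_j\ge d_j^*$ by (6). The case $x_j<x_j^*$ is symmetric. Multiplying (11) by $u^\top D^{-1}$ and applying Lemma 1, we get

$$u^\top(P^*-P)=\alpha^ku^\top D^{-1}\Sigma^ku+\sum_{j=1}^J\frac{p_j^*}{d_j}(d_j-d_j^*)u_j\ \ge\ c\|u\|^2 .$$

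Summing over $k$ proves (9).

For (10), fix an asset $j$. By A1 and market clearing, we can choose an investor $k$, independently of $P$, for whom $x_j^*>0$. For this investor,

$$|d_j-d_j^*|\le(1+r)\,|u_j|/x_j^* .$$

Indeed, the left side vanishes if $x_j>0$. Otherwise $|u_j|\ge x_j^*$, while both $d_j$ and $d_j^*$ lie in $(0,1+r]$. Since $d_j\ge1-rm_j^k>0$ by Lemma 1, row $j$ of (11) now gives

$$|p_j-p_j^*|\le L_j\|u\|\le L_j\sqrt{V(P)},\qquad L_j=\frac{\alpha^k\|\Sigma^k\|+(1+r)p_j^*/x_j^*}{1-rm_j^k}.$$

Thus (10) holds with $L=\sum_jL_j^2$. $\square$

The convergence theorem follows.

**Theorem 1.** *Suppose that A1, A2, A3′, A4′ and (7) hold. Let the positive step sizes satisfy $\sum_na_n=\infty$, and suppose that $a_n\le c/K$ for all $n$ from some index $n_0$ on. Then, for every $P_0\in\Theta$, the iterates of Algorithm 1 converge to $P^*$, and*

$$\|P_n-P^*\|^2\le\exp\Big(-\frac cL\sum_{i=n_0}^{n-1}a_i\Big)\|P_{n_0}-P^*\|^2\qquad(n\ge n_0). \tag{12}$$

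*In particular, $P_n\to P^*$ for every positive sequence of step sizes satisfying (4).*

*Proof.* The Cauchy–Schwarz inequality gives $\|Z(P)\|^2\le K\,V(P)$. Since $\Pi_\Theta$ is nonexpansive and fixes $P^*$, Lemma 2 yields, for $n\ge n_0$,

$$\begin{aligned}
\|P_{n+1}-P^*\|^2&\le\|P_n-P^*\|^2-2a_nZ(P_n)^\top(P^*-P_n)+a_n^2\|Z(P_n)\|^2\\
&\le\|P_n-P^*\|^2-a_n(2c-Ka_n)V(P_n)\\
&\le\|P_n-P^*\|^2-ca_nV(P_n)\\
&\le(1-ca_n/L)\,\|P_n-P^*\|^2 .
\end{aligned}$$

Using $1-t\le e^{-t}$ and iterating gives (12), whose right side tends to zero. Under (4), a suitable $n_0$ exists because $a_n\to0$. $\square$

The original assumptions A3 and A4 imply A3′ and A4′, so the last assertion contains Theorem 1 of Tong et al. (2017a).

Three further facts follow under the same hypotheses on the market. First, (12) gives geometric convergence for every constant step size in $(0,c/K]$. Second, $P^*$ is the only equilibrium in $\mathbb R_+^J$: if $Z(P)=0$, then $V(P)=0$ by (9), and so $P=P^*$ by (10). Third, (9) and (10) together give $Z(P)^\top(P-P^*)\le-(c/L)\|P-P^*\|^2$. This recovers Lemma 5 of Tong et al. (2017a), the longest step of the original proof.

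## 5 A Numerical Illustration

To illustrate the step size bound, consider test problem (i) in Section 5.3 of Tong et al. (2017a). It has $K=J=2$, $r=0.1$, $m_j^k=0.5$, $\alpha^k=1$, one share of each risky asset, and

$$\mu^1=\begin{pmatrix}2\\1\end{pmatrix},\quad \mu^2=\begin{pmatrix}1\\3\end{pmatrix},\quad \Sigma^1=\begin{pmatrix}1&1\\1&3\end{pmatrix},\quad \Sigma^2=\begin{pmatrix}3&1\\1&1\end{pmatrix}.$$

Suppose that each investor $k$ is long in asset $k$ and short in the other asset. Then (6) turns market clearing into

$$4.25p_1-2.05p_2=1,\qquad -2.05p_1+4.25p_2=5,$$

whose solution is $P^*=(725,1165)^\top/693\approx(1.0462,1.6811)^\top$. The resulting positions are approximately $(1.572,-0.723)^\top$ and $(-0.572,1.723)^\top$, which have the assumed signs. By convexity, (6) is sufficient for optimality, so $P^*$ is an equilibrium. It is consistent with the approximation $(1.0462,1.6812)$ in Table 2 of that paper.

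Both covariance matrices have eigenvalues $2\pm\sqrt2$. Since $\|C\|\le1$ and $\|(\Sigma_I^k)^{-1}\|\le1/(2-\sqrt2)$, we have

$$\kappa\ge\frac1{2+\sqrt2}-\frac{0.1}{2-\sqrt2}>0.12,\qquad \frac cK=\frac{\kappa\,(2-\sqrt2)^2}{2\,(1.1)^2}>0.016 .$$

With $\Theta=\mathbb R_+^2$ and any constant step size in $(0,0.016]$, Algorithm 1 therefore converges geometrically from every nonnegative starting price. We do not claim that this threshold is sharp.

## 6 Conclusions

We have derived the convergence theorem of Tong et al. (2017a) from the difference of two first-order conditions. Measuring the error through portfolios makes it unnecessary to track the regions on which demand is affine. It also removes the requirements that the price set be bounded, the equilibrium be interior, and the step sizes be square summable. The existence of an equilibrium in the price set and the eigenvalue condition remain hypotheses, as in the original theorem.

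## References

Anufriev, M., J. Tuinstra. 2013. The impact of short-selling constraints on financial market stability in a heterogeneous agents model. *Journal of Economic Dynamics & Control* **37** 1523–1543.

Cottle, R.W., J.-S. Pang, R.E. Stone. 1992. *The linear complementarity problem*. Academic Press.

Jarrow, R. 1980. Heterogeneous expectations, restrictions on short sales, and equilibrium asset prices. *The Journal of Finance* **35** 1105–1113.

Lintner, J. 1969. The aggregation of investor's diverse judgments and preferences in purely competitive security markets. *The Journal of Financial and Quantitative Analysis* **4** 347–400.

Luo, Z.-Q., P. Tseng. 1993. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research* **46** 157–178.

Ma, C., J. Hu, Y. Xu. 2015. Short selling and endogenous price uncertainty. Manuscript, as cited in Tong et al. (2017a).

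Magnanti, T.L., G. Perakis. 1993. Convergence conditions for variational inequality algorithms. Working paper OR 282-93, Massachusetts Institute of Technology.

Moreau, J.-J. 1965. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* **93** 273–299.

Nan, T., Y. Gao, C. Kroer. 2024. On the convergence of tâtonnement for linear Fisher markets. arXiv:2406.12526.

Rockafellar, R.T. 1976. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** 877–898.

Tong, J., J. Hu, J. Hu. 2017a. Computing equilibrium prices for a capital asset pricing model with heterogeneous beliefs and margin-requirement constraints. *European Journal of Operational Research* **256** 24–34.

Tong, J., J. Hu, J. Hu. 2017b. A computational algorithm for equilibrium asset pricing under heterogeneous information and short-sale constraints. *Asia-Pacific Journal of Operational Research* **34**.

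Yen, N.D. 1995. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Mathematics of Operations Research* **20** 695–708.

Zhu, D.L., P. Marcotte. 1996. Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities. *SIAM Journal on Optimization* **6** 714–726.
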